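\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[round]{natbib}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title[Kolmogorov's problem on a bounded interval]{Kolmogorov's problem on a bounded interval: how much of an infinitely divisible law can be normal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Answering a question of Kolmogorov, Rossberg proved that an infinitely divisible distribution function which equals the standard normal one on a half-line is standard normal. In this paper we show that a bounded interval is enough, and we find its asymptotically sharp length. For all large $a$, agreement on $(a,(1+\sqrt2)a+80\sqrt{\log a})$ forces normality, while agreement on $(a,(1+\sqrt2)a)$ does not. Convergence to the normal distribution function on the first interval implies the central limit theorem for every uniformly negligible triangular array with independent summands. No moment or symmetry assumption is made. Next, we apply this to the observation that financial returns look normal in the centre and fat-tailed outside it. There is a critical fraction $p^*\in[1/2,1)$ above which an infinitely divisible law with an exactly normal centre is normal. Finally, for laws of infinite variation, we show that agreement on any interval is enough.
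\end{abstract}

\maketitle

\section{Introduction}

The normality test of \cite{JelPit2021} compares the conditional variance of the middle 60\% of a sample with those of the two 20\% tails; it rests on the 20-60-20 Rule of \cite{JawPit2016}. Its good performance on market data was linked to an empirical pattern, later examined in \cite{Pac2025}: the normal quantile--quantile plot of returns is straight in the middle and bends outside. In other words, returns seem to follow a law that is normal on a bounded window and non-normal elsewhere.

In this paper we ask whether such a law can arise as the total effect of many small independent shocks. The limit laws of such sums are the infinitely divisible laws, which are also the laws of log-returns in exponential L\'evy models. So the question is how large a piece of the standard normal distribution function $\Phi$ can be shared by another infinitely divisible distribution function $F$.

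For unbounded pieces the question is classical. It was posed by Kolmogorov, and \cite{Ros1974} proved that $F=\Phi$ on a half-line implies $F=\Phi$ everywhere. This result was refined in \cite{Rie1975} and \cite{RosSie1981}, and extended to other laws in \cite{Ibr1977}. Its counterpart for limit theorems says that normalised i.i.d.\ sums which converge to $\Phi$ on a half-line converge everywhere; see \cite{RosSie1975}, \cite{Ros1979}, and the survey \cite{Ros1994}. More recent work in this direction concerns random walks observed on a half-line \citep{Kwa2020} and unique continuation for L\'evy operators \citep{BerSch2026}. The half-line theorems use the behaviour of $F$ at infinity, which a bounded window does not reveal. To the best of our knowledge, no bounded interval was known to be sufficient in the class of all infinitely divisible laws.

We show that every half-line contains a bounded interval that is sufficient, and that the critical ratio of its endpoints tends to $1+\sqrt2$ as the interval moves to infinity; see Theorem~\ref{th:main}. The theorem is stable under limits. Consequently, for uniformly negligible independent summands, the central limit theorem can be checked on one fixed bounded interval, the same for all triangular arrays; see Corollary~\ref{cor:arrays}. The proof is based on moving jumps between two independent copies of $F$, combined with exponential tilting and a self-improving estimate for the small jumps.

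For central windows we obtain a threshold phenomenon. There is a non-normal infinitely divisible law that is exactly normal between its quartiles, but there is none once the central fraction is close enough to one. For laws of infinite variation no window is possible at all. We do not find the exact central threshold. In particular, the fraction 60\% remains undecided for asymmetric laws of finite variation.

This paper is organised as follows. Section~\ref{S:windows} fixes the notation and Section~\ref{S:main} states the main theorem. In Section~\ref{S:examples} we construct non-normal laws with a normal window, and in Section~\ref{S:proof} we prove the positive part of the theorem. Central windows are discussed in Section~\ref{S:central}. We conclude in Section~\ref{S:conclude}. The numerical estimates for the quartile example are collected in Appendix~\ref{A:quartiles}.

\section{Normal windows of infinitely divisible laws}\label{S:windows}

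We use the same letter for a distribution function $F$ and for its law, and we write $\bar F:=1-F$ and $\hat F(\xi):=\int e^{i\xi x}F(dx)$. The standard normal density is denoted by $\phi$. The letter $C$ stands for an absolute constant that may change from line to line.

An infinitely divisible law has a Gaussian variance $\sigma^2\geq0$ and a L\'evy measure $\nu$, and
\begin{equation}\label{eq:LK}
\psi(\xi):=-\log|\hat F(\xi)|=\tfrac12\sigma^2\xi^2+\int(1-\cos\xi y)\,\nu(dy);
\end{equation}
see \cite{Sat1999}. It has {\it infinite variation} if $\sigma^2>0$ or $\int_{|y|\le1}|y|\,\nu(dy)=\infty$, and {\it finite variation} otherwise. The variance carried by the Gaussian part and the jumps of size at most $\rho$ is
\[
V_F(\rho):=\sigma^2+\int_{|y|\le\rho}y^2\,\nu(dy).
\]

We call a non-empty open interval $I$ a {\it normal window} of $F$ if $F=\Phi$ on $I$. We say that $I$ is {\it determining} if $\Phi$ is the only infinitely divisible law with normal window $I$. If $I$ is determining, then so are $-I$ and all larger intervals. In these terms, Rossberg's theorem says that half-lines are determining.

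\section{Main result}\label{S:main}

For $a>1$, let
\[
I_a:=\left(a,\ (1+\sqrt2)\,a+80\sqrt{\log a}\,\right).
\]

\begin{theorem}\label{th:main}
\leavevmode
\begin{enumerate}[(a)]
\item There is $a_0<\infty$ such that the following holds for every $a\geq a_0$. If $(F_k)$ are infinitely divisible and $F_k(x)\to\Phi(x)$ for all $x\in I_a$, then $F_k(x)\to\Phi(x)$ for all $x\in\bR$. In particular, $I_a$ is determining.
\item For every $a\geq2$, there is a shifted compound Poisson law with normal window $(a,(1+\sqrt2)a)$.
\end{enumerate}
\end{theorem}

Thus, for every $a\in\bR$, the infimum $b^*(a)$ of those $b$ for which $(a,b)$ is determining is finite, and
\[
b^*(a)=(1+\sqrt2)\,a+O(\sqrt{\log a}),\qquad a\to\infty.
\]
Part (a) also gives a form of the central limit theorem.

\begin{corollary}\label{cor:arrays}
Let $S_k:=m_k+X_{k,1}+\dots+X_{k,n_k}$, where $m_k\in\bR$, the summands in each row are independent, and $\max_j\bP[|X_{k,j}|>\varepsilon]\to0$ for every $\varepsilon>0$. Let $a\geq a_0$. If $\bP[S_k\le x]\to\Phi(x)$ for all $x\in I_a$, then $S_k\xrightarrow{\,d\,}\mathcal N(0,1)$.
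\end{corollary}

\begin{proof}
By Kolmogorov's second uniform limit theorem, for any such array there are infinitely divisible laws $F_k$ whose L\'evy distance from the law of $S_k$ tends to zero; see \cite{Kol1956} and \cite{AraZai1988}. As $I_a$ is open and $\Phi$ is continuous, $F_k\to\Phi$ on $I_a$. Theorem~\ref{th:main}(a) gives $F_k\to\Phi$ everywhere, and the claim follows.
\end{proof}

Every infinitely divisible law is the law of the row sums of such an array. So, by part (b), the constant $1+\sqrt2$ is also optimal in Corollary~\ref{cor:arrays}.

\begin{remark}
Since $-\log\bar\Phi(a)\sim a^2/2$, Theorem~\ref{th:main} can be stated in terms of Value-at-Risk. Fix $\kappa>1$ and let $\varepsilon$ be small enough. If $\kappa>3+2\sqrt2$, then an infinitely divisible law whose quantiles are standard normal at all levels in $(\varepsilon^\kappa,\varepsilon)$ is standard normal. If $\kappa<3+2\sqrt2$, this is false.
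\end{remark}

\section{Non-normal laws with a normal window}\label{S:examples}

The idea is to collapse all the normal mass to the left of the window into one atom. Fix $a\in\bR$ and $L>0$. Set $p:=\Phi(a)$ and $g(y):=\phi(a+y)/p$ for $y>0$, with $g=0$ elsewhere, and define
\begin{equation}\label{eq:log}
\nu_0(y):=\sum_{k\geq1}\frac{(-1)^{k+1}}{k}\,g^{*k}(y),\qquad 0<y\le L.
\end{equation}
The series converges absolutely and uniformly, because $g^{*k}(y)\le\|g\|_\infty^k\,y^{k-1}/(k-1)!$.

\begin{lemma}\label{lm:construction}
If $\nu_0\geq0$ on $(0,L]$ and $\int_0^L\nu_0\le-\log p$, then there is a shifted compound Poisson law with normal window $(a,a+L)$.
\end{lemma}

\begin{proof}
Add to $\nu_0(y)\,dy$ an atom at $L+1$ so that the total mass is $-\log p$. Take the compound Poisson law with this L\'evy measure and shift it by $a$. It has no mass below $a$, and it has mass $p$ at $a$. For $0<y\le L$, its density at $a+y$ is $p\sum_{k\geq1}\nu_0^{*k}(y)/k!$. By the power series identity $\exp(\log(1+z))=1+z$, this equals $p\,g(y)=\phi(a+y)$.
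\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $a\geq2$ and $L:=\sqrt2a$; note that $p>0.97$. Bounding $p^2(g*g)(y)$ by the $\mathcal N(0,2)$ density at $2a+y$, we get
\[
\frac{(g*g)(y)}{g(y)}\le\frac{1}{\sqrt2\,p}\,e^{(y^2-2a^2)/4}\le1,\qquad0<y\le L.
\]
Hence $g^{*(k+1)}\le g^{*k}$ on $(0,L]$ for all $k$, and the alternating series \eqref{eq:log} is non-negative.

Next, let $T_k:=\int_L^\infty g^{*k}$. Since $\int_0^\infty g=(1-p)/p<1$ and $\log(1+\int_0^\infty g)=-\log p$, we have
\begin{equation}\label{eq:mass}
-\log p-\int_0^L\nu_0=\sum_{k\geq1}\frac{(-1)^{k+1}}{k}\,T_k\geq T_1-\sum_{k\text{ even}}\frac{T_k}{k}.
\end{equation}
Put $t_k:=(ka+L)/\sqrt k$. Then $T_1=\bar\Phi(t_1)/p$, and comparison with a sum of $k$ standard normal variables gives $T_k\le p^{-k}\bar\Phi(t_k)$. Moreover, $t_k^2-t_1^2=a^2(k-1)(k-2)/k$. Thus $T_2\le T_1/p$. As $e^{t^2/2}\bar\Phi(t)$ is decreasing, for $k\geq4$ we get
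\[
T_k/T_1\le\big(p^{-1}e^{-a^2/4}\big)^{k-1}\le2^{1-k}.
\]
So the right side of \eqref{eq:mass} is at least $T_1(1-\frac1{2p}-\frac1{16})>0$, and Lemma~\ref{lm:construction} applies.
\end{proof}

\section{Mathematical framework and the continuation of convergence}\label{S:proof}

In this section we prove Theorem~\ref{th:main}(a). Lemmas~\ref{lm:small} and~\ref{lm:bootstrap} show that a normal window forces normality once enough variance is carried by very small jumps. Lemmas~\ref{lm:switch}--\ref{lm:start} show that the window $I_a$ guarantees this condition.

We use twice the following consequence of integration by parts. For distribution functions $G_1,G_2$, for $L\geq1$ and $|\xi|\le2$,
\begin{equation}\label{eq:parts}
|\hat G_1(\xi)-\hat G_2(\xi)|\le8L\sup_{[-L,L]}|G_1-G_2|+2\,G_2\big(\bR\setminus(-L,L]\big).
\end{equation}

The first lemma is a quantitative form of a classical identity.

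\begin{lemma}\label{lm:small}
There is an absolute constant $C_0$ such that, if $F$ is infinitely divisible and $|\hat F-\hat\Phi|\le\varepsilon$ on $[-2,2]$, then $V_F(\rho)\geq3/4$ whenever $C_0\sqrt\varepsilon\le\rho\le1$.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small, so $|\psi(\xi)-\xi^2/2|\le C\varepsilon$ on $[-2,2]$. By \eqref{eq:LK},
\[
2\int(1-\cos\xi y)^2\,\nu(dy)=4\psi(\xi)-\psi(2\xi)\le C\varepsilon,\qquad0\le\xi\le1.
\]
Integrating over $\xi\in[0,1]$, we get $\int(1\wedge y^4)\,\nu(dy)\le C\varepsilon$. For $|y|>\rho$ we have $1-\cos y\le2\rho^{-2}(1\wedge y^4)$. Hence
\[
\tfrac12-C\varepsilon\le\psi(1)\le\tfrac12V_F(\rho)+C\varepsilon\rho^{-2},
\]
which gives the claim for large $C_0$.
\end{proof}

Next, we show that in the presence of a normal window the bound on $V_F$ improves itself. The small jumps make $F$ behave like an entire function up to a high order, so Taylor's formula carries the equality $F=\Phi$ out of the window. We smooth with repeated convolutions of uniform densities, a standard device; see \cite[Sections 1.3--1.4]{Hor1990}.

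\begin{lemma}\label{lm:bootstrap}
There is $R_0<\infty$ with the following property. Let $R\geq R_0$ and $|\theta|\le R^{1/8}$. If $F$ is infinitely divisible, $V_F(1/R)\geq1/2$, and $|F-\Phi|\le e^{-R}$ on $[\theta-1,\theta+1]$, then
\[
\sup_{[-2,2]}|\hat F-\hat\Phi|\le R^{-4}\qquad\text{and}\qquad V_F\big(1/(2R)\big)\geq1/2.
\]
\end{lemma}

\begin{proof}
Set $n:=\lfloor\sqrt R/2\rfloor$ and $L:=R^{1/8}$. Let $\eta$ be the density of the sum of $2n$ independent variables uniform on $[-\frac1{2n},\frac1{2n}]$. It is supported in $[-1,1]$, and
\[
|\hat\eta(\xi)|\le1\wedge(2n/|\xi|)^{2n},\qquad\|\eta^{(k)}\|_{1}\le(2n)^k\ \ (k<n),\qquad\hat\eta\geq\tfrac12\text{ on }[-2,2].
\]
Let $u:=(F-\Phi)*\eta$, the difference of the distribution functions $F*\eta$ and $\Phi*\eta$.

Since $1-\cos t\geq t^2/3$ for $|t|\le1$, formula \eqref{eq:LK} gives $|\hat F(\xi)|\le e^{-\xi^2/6}$ for $|\xi|\le R$. The same bound holds for $\hat\Phi$. By Fourier inversion and $4n^2\le R$,
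\begin{align*}
\|u^{(n)}\|_\infty&\le\frac1\pi\int_\bR|\xi|^{n-1}e^{-\xi^2/6}\,d\xi+\frac2\pi\int_R^\infty\xi^{n-1}\Big(\frac{2n}{\xi}\Big)^{2n}d\xi\\
&\le(3n)^{n/2}+1\le(2\sqrt n)^n.
\end{align*}
The assumption on $[\theta-1,\theta+1]$ gives $|u^{(k)}(\theta)|\le e^{-R}(2n)^k$ for $k<n$. For $|x|\le L$ we have $|x-\theta|\le2L$, so Taylor's formula at $\theta$ yields, for large $R$,
\[
|u(x)|\le e^{-R}e^{4nL}+\big(4eL/\sqrt n\,\big)^n\le2e^{-n}.
\]
Applying \eqref{eq:parts} to $F*\eta$ and $\Phi*\eta$, we get
\[
\tfrac12\sup_{[-2,2]}|\hat F-\hat\Phi|\le16Le^{-n}+4\bar\Phi(L-1)\le\tfrac12R^{-4}
\]
for large $R$. The second claim follows from Lemma~\ref{lm:small} with $\rho=1/(2R)$.
\end{proof}

We now turn to large jumps. Let $X$ have an infinitely divisible law $F$ and fix $r>0$. We can write
\begin{equation}\label{eq:decomp}
X=X_0+Y_1+\dots+Y_N,
\end{equation}
where all the variables on the right are independent, $N$ is Poisson with mean $\lambda:=\nu(\{|y|>r\})$, and the $Y_i$ are i.i.d.\ with $|Y_i|>r$. The law $F_0$ of $X_0$ is infinitely divisible, with Gaussian variance $\sigma^2$ and L\'evy measure $\nu|_{[-r,r]}$. The next lemma bounds the contribution of the large jumps to the tail of $F$ in terms of $F$ alone.

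\begin{lemma}\label{lm:switch}
Let $X'$ be an independent copy of $X$. For every $x\in\bR$,
\[
\bP[X>x,\,N\geq1]^2\le4\,\bP[X+X'>2x,\ X\vee X'>x+r].
\]
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Decompose $X'$ as in \eqref{eq:decomp}, with $N'$ large jumps, and let $E$ be the event on the right side. By symmetry, the left side is at most
\[
2\sum_{j\geq k\geq1}\bP[X>x,\,X'>x\mid N=j,\,N'=k]\ \bP[N=j,\,N'=k].
\]
Given $\{N=j,N'=k\}$, move the jump $Y_j$ from the first copy to the second. The pair $(X-Y_j,X'+Y_j)$ has the conditional law of $(X,X')$ given $\{N=j-1,N'=k+1\}$. If $X>x$ and $X'>x$, then the new pair has sum greater than $2x$. Also, one of its coordinates exceeds $x+r$, whatever the sign of $Y_j$. Finally,
\[
\bP[N=j,\,N'=k]=\frac{k+1}{j}\,\bP[N=j-1,\,N'=k+1],\qquad\frac{k+1}{j}\le2.
\]
So the $(j,k)$ term is at most $2\,\bP[E,\,N=j-1,\,N'=k+1]$. These events are disjoint, which concludes the proof.
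\end{proof}

Once the large jumps are removed, the law cannot have two well separated bumps. The proof exchanges two paths after a stopping time, as in the reflection principle and in \cite{KarMcG1959}.

\begin{lemma}\label{lm:swap}
If $G$ is infinitely divisible with L\'evy measure supported in $[-r,r]$, then
\begin{align*}
G\big((-1,1]\big)\,G\big((r+2,\infty)\big)&\le G\big((r,2r+2]\big),\\
G\big((-1,1]\big)\,G\big((-\infty,-r-2]\big)&\le G\big((-2r-2,-r]\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $W,W'$ be independent L\'evy processes with $W_1,W_1'\sim G$. They have no common jump times, so the jumps of $D:=W-W'$ are bounded by $r$. Let $T:=1\wedge\inf\{t:D_t>r+1\}$. By the strong Markov property,
\[
\tilde W:=W_T+(W_1'-W_T')=W_1'+D_T
\]
has law $G$. If $W_1'\in(-1,1]$ and $W_1>r+2$, then $D_1>r+1$. In that case $D_T\in[r+1,2r+1]$, so $\tilde W\in(r,2r+2]$. This is the first inequality. For the second one, use the first passage of $D$ below $-r-1$.
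\end{proof}

The following lemma is the key step, and it is where the constant $1+\sqrt2$ appears. For large $a$, we set
\begin{equation}\label{eq:param}
r:=7\sqrt{\log a},\quad x_0:=\big(1+\tfrac1{\sqrt2}\big)a,\quad\theta:=x_0+4r,\quad b:=\sqrt2\,(x_0+8r).
\end{equation}
Note that $2x_0-a=\sqrt2\,x_0$ and $b=(1+\sqrt2)a+56\sqrt2\,\sqrt{\log a}$.

\begin{lemma}\label{lm:start}
For all sufficiently large $a$, every infinitely divisible $F$ such that $|F-\Phi|\le\delta:=e^{-b^2/2}$ on $[a,b]$ satisfies $V_F(a^{-10})\geq1/2$.
\end{lemma}

\begin{proof}
First, we show that large jumps hardly contribute to $\bar F$ near $\theta$. Let $|x-\theta|\le3r$, so that $x=x_0+s$ with $r\le s\le7r$. Then $a<x<b$ and
\begin{equation}\label{eq:exponents}
\tfrac12(2x-a)^2=(x_0+\sqrt2s)^2\geq x^2+r^2,\qquad\tfrac12b^2\geq(x+r)^2\geq x^2+r^2.
\end{equation}
Let $U$ be uniform on $(0,1)$, and put $X:=F^{-1}(U)$ and $Z:=\Phi^{-1}((U+\delta)\bmod1)$. If $U+\delta\le\Phi(b)$, then $Z\vee a\in[a,b]$ and $F(Z\vee a)\geq\Phi(Z\vee a)-\delta\geq U$. Thus $X\le Z\vee a$ outside an event of probability $\bar\Phi(b)+\delta\le2\delta$.

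Let $(X',Z')$ be an independent copy of $(X,Z)$. Suppose that neither exceptional event occurs, that $X+X'>2x$ and $X\vee X'>x+r$, and, say, that $Z'\geq Z$. Then $Z'>x+r$. If $Z\le a$, then $Z'>2x-a$. If $Z>a$, then $Z+Z'>2x$, and so
\[
(x-r)Z+(x+r)Z'=(x-r)(Z+Z')+2rZ'>2x^2+2r^2.
\]
The variable on the left is centred normal with variance $2x^2+2r^2$. Using \eqref{eq:exponents} and $\bar\Phi(t)\le e^{-t^2/2}$, we get
\begin{align*}
\bP[X+X'>2x,\ X\vee X'>x+r]&\le4\delta+2\bar\Phi(2x-a)+2e^{-x^2-r^2}\\
&\le8e^{-x^2-r^2}.
\end{align*}
In the decomposition \eqref{eq:decomp} we have $\bar F(x)=e^{-\lambda}\bar F_0(x)+\bP[X>x,N\geq1]$. Hence Lemma~\ref{lm:switch} gives
\begin{equation}\label{eq:nojumps}
\big|e^{-\lambda}\bar F_0(x)-\bar\Phi(x)\big|\le7e^{-(x^2+r^2)/2},\qquad|x-\theta|\le3r.
\end{equation}

Second, we apply Cram\'er's exponential tilting. Let $\gamma$ be the image of the measure
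\[
e^{\theta x-\theta^2/2}\,e^{-\lambda}F_0(dx)
\]
under $x\mapsto x-\theta$. As $F_0$ has bounded jumps, $\gamma$ is finite. The law $G:=\gamma/\gamma(\bR)$ is infinitely divisible, with Gaussian variance $\sigma^2$ and L\'evy measure $e^{\theta y}\nu(dy)$ restricted to $[-r,r]$; see \cite[Theorem 25.17]{Sat1999}. The same transformation, with $\Phi$ in place of $e^{-\lambda}F_0$, returns $\Phi$. Integrating by parts and using \eqref{eq:nojumps}, for every interval $J=(v,w]\subset[-3r,3r]$ we get
\begin{equation}\label{eq:tilted}
|\gamma(J)-\Phi(J)|\le7e^{-r^2/2}\big(2+\theta\sqrt{2\pi}\big)=:\varepsilon,\qquad\varepsilon\le Ca^{-47/2}.
\end{equation}

Third, we show that $G$ has almost no mass away from the origin. By Lemma~\ref{lm:swap} and \eqref{eq:tilted},
\[
G\big((r+2,\infty)\big)\le\frac{\gamma((r,2r+2])}{\gamma((-1,1])}\le2\big(\bar\Phi(r)+\varepsilon\big)\le4\varepsilon,
\]
and in the same way $G((-\infty,-r-2])\le4\varepsilon$. Comparing $\gamma$ and $G$ on $(-r-2,r+2]$, we get $|\gamma(\bR)-1|\le C\varepsilon$. Consequently, $|G-\Phi|\le C\varepsilon$ on $[-r-2,r+2]$.

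Finally, \eqref{eq:parts} with $L=r+2$ gives $|\hat G-\hat\Phi|\le a^{-23}$ on $[-2,2]$, for large $a$. By Lemma~\ref{lm:small}, $V_G(a^{-10})\geq3/4$. Therefore
\[
V_F(a^{-10})\geq e^{-\theta a^{-10}}\,V_G(a^{-10})\geq1/2.\qedhere
\]
\end{proof}

We can now put the lemmas together.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $a$ be large, put $a':=a+1$, and let $\theta$ and $b$ be given by \eqref{eq:param} with $a'$ in place of $a$. Since $56\sqrt2<80$, we have $[a',b]\subset I_a$. The functions $F_k$ are monotone and $\Phi$ is continuous, so
\[
\delta_k:=\sup_{[a',b]}|F_k-\Phi|\to0.
\]
Set $R:=(a')^{10}$. For large $a$ we have $R\geq R_0$, $\theta\le2a'\le R^{1/8}$, and $[\theta-1,\theta+1]\subset[a',b]$.

Fix $j\geq0$, and let $k$ be so large that $\delta_k\le\min\{e^{-b^2/2},e^{-2^jR}\}$. Lemma~\ref{lm:start} gives $V_{F_k}(1/R)\geq1/2$. Applying Lemma~\ref{lm:bootstrap} successively with $R,2R,\dots,2^jR$, we get
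\[
\sup_{[-2,2]}|\hat F_k-\hat\Phi|\le(2^jR)^{-4}.
\]
As $j$ is arbitrary, $\hat F_k\to\hat\Phi$ on $[-2,2]$. So $(F_k)$ is tight. Every weak limit point has characteristic function $e^{-\xi^2/2}$ near zero, hence has the normal moments, and hence equals $\Phi$. The last statement follows by taking a constant sequence.
\end{proof}

\section{Central windows and the 20/60/20 pattern}\label{S:central}

We return to the pattern described in the introduction. The normal quantile--quantile plot of a non-degenerate law is a line of positive slope on the central fraction $p$ exactly when, after a change of location and scale, the law has the normal window
\[
M_p:=\Big(\Phi^{-1}\big(\tfrac{1-p}2\big),\ \Phi^{-1}\big(\tfrac{1+p}2\big)\Big).
\]
Let $p^*:=\inf\{p\in(0,1):M_p\text{ is determining}\}$. Then $M_p$ is determining for $p>p^*$ and is not for $p<p^*$.

\begin{theorem}\label{th:central}
\leavevmode
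\begin{enumerate}[(a)]
\item The critical fraction satisfies $1/2\le p^*<1$.
\item Let $F=F_1*F_2$, where $F_1$ is any law and $F_2$ is infinitely divisible with infinite variation. If $F$ has a normal window, then $F=\Phi$.
\item If $F$ is symmetric, infinitely divisible, and has a normal window containing zero, then $F=\Phi$.
\end{enumerate}
\end{theorem}

Part (c) is a classical positive-definiteness argument and is included for completeness; see \cite{Ros1994} for this circle of ideas. In part (b), the law $F$ need not be smooth, so the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hor1990} does not apply directly. We use the idea behind it, with derivatives replaced by differences along the jumps.

\begin{proof}
(a) For $p$ close to one, $M_p$ contains $I_{a_0}$. Hence $p^*<1$ by Theorem~\ref{th:main}. In Appendix~\ref{A:quartiles} we check that Lemma~\ref{lm:construction} applies to $M_{1/2}$, so $p^*\geq1/2$.

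(b) Let $\sigma^2$ and $\nu$ be the characteristics of $F_2$. If $\sigma^2>0$, then $F$ is real analytic and the claim is immediate. Otherwise, after a reflection, we may assume that $\int_{(0,1]}y\,\nu(dy)=\infty$.

Let $\eta$ be a smooth compactly supported density, and let $u$ be the derivative of $(F-\Phi)*\eta$. If the support of $\eta$ is small, then $u$ vanishes on a closed interval $I$ of length $\ell\in(0,1]$. It is enough to show that $u\equiv0$, since the zeros of $\hat\eta$ are isolated.

For $j\geq0$, let $\Delta_j:=(2^{-j-1},2^{-j}]$ and $c_j:=\min\{\nu(\Delta_j),\ell2^j\}$. Then $\sum_jc_j2^{-j}=\infty$. Fix $j$ with $c_j\geq2^{12}$, and set $k:=\lfloor2^{-12}c_j\rfloor$. Let $\pi$ be the normalised restriction of $\nu$ to $\Delta_j$, and let $B$ denote convolution with $\pi$. The quantity $t:=|1-\hat\pi(\xi)|$ satisfies
\[
t^2\le2\re\big(1-\hat\pi(\xi)\big),\qquad c_jt^2\le c_j4^{-j}\xi^2\le\xi^2.
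\]
So both $|\hat F(\xi)|$ and $\hat\Phi(\xi)$ are at most $e^{-c_jt^2/2}$. By Fourier inversion, with $K:=\|\hat\eta\|_1$,
\[
\|(1-B)^ku\|_\infty\le K\sup_{t\geq0}t^ke^{-c_jt^2/2}\le K(k/c_j)^{k/2}\le K\,2^{-6k}.
\]
Next, we use the identity
\[
1=z^kP(1-z)+(1-z)^kP(z),\qquad P(z):=\sum_{i<k}\binom{k-1+i}{i}z^i,
\]
which says that in Bernoulli trials either $k$ successes or $k$ failures come first. The sums of the absolute values of the coefficients of $P(1-z)$ and $P(z)$ are at most $8^k$ and $4^k$, respectively. Substituting $z=B$, we get
\begin{equation}\label{eq:step}
|u(x)|\le8^k\sup\big\{|u(x-s)|:k2^{-j-1}\le s\le2k2^{-j}\big\}+K\,16^{-k}.
\end{equation}
Note that $2k2^{-j}\le\ell$. Thus \eqref{eq:step} implies the following extension step. If $|u|\le2K\,16^{-2k}$ on an interval $[v,w]\supset I$, then $|u|\le2K\,16^{-k}$ on $[v,w+k2^{-j-1}]$.

The sequence $(c_j)$ is unbounded. Choose $j_1$ with $c_{j_1}\geq2^{12}$, and let $j_{i+1}$ be the least $j>j_i$ with $c_j\geq2c_{j_i}$. Put $k_i:=\lfloor2^{-12}c_{j_i}\rfloor$, so that $k_{i+1}\geq2k_i$. Since
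\[
\sum_{j_i\le j<j_{i+1}}c_j2^{-j}\le4c_{j_i}2^{-j_i},
\]
we have $\sum_ik_i2^{-j_i}=\infty$. Start from $u=0$ on $I$ and apply the extension step for $i=n,n-1,\dots,m$. This gives $|u|\le2K\,16^{-k_m}$ up to distance $\sum_{i=m}^nk_i2^{-j_i-1}$ to the right of $I$. Letting $n\to\infty$ and then $m\to\infty$, we get $u=0$ to the right of $I$. Replacing $\pi$ by its reflection does not change $t$, and the same argument gives $u=0$ to the left of $I$.

(c) The function $\hat F$ is real and has no zeros, so it is positive. The signed measure $F-\Phi$ vanishes near zero. Testing it against the derivatives of the $\mathcal N(0,t)$ density, we get, for every $k\geq0$,
\[
\int\xi^{2k}e^{-t\xi^2/2}\big(\hat F(\xi)-\hat\Phi(\xi)\big)\,d\xi\to0,\qquad t\downarrow0.
\]
By monotone convergence, the symmetric positive measures $\hat F(\xi)\,d\xi$ and $e^{-\xi^2/2}\,d\xi$ have the same moments. Hence they are equal.
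\end{proof}

In particular, suppose that the log-return over some horizon is infinitely divisible, non-normal, and exactly normal on its middle 60\%. Then its law must be asymmetric and of finite variation. This is a statement about exact equality, and it does not rule out the approximate fit seen in market data.

\section{Concluding remarks and open problems}\label{S:conclude}

We have shown that the half-line in Kolmogorov's problem can be replaced by a bounded interval, both for infinitely divisible laws and for limits of uniformly negligible triangular arrays. Far from the origin, the critical ratio of the endpoints is $1+\sqrt2$. The ratio has a simple explanation. Consider a law with almost all of its mass at $a$, which reaches $a+y$ by a single jump with the normal probability $e^{-(a+y)^2/2}$. Two jumps of size $y/2$ reach the same point with probability about $e^{-(a+y/2)^2}$, and they take over at $y=\sqrt2a$. Theorem~\ref{th:main} says that, to first order, no other infinitely divisible law imitates $\Phi$ on a longer stretch.

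Two questions are left open.
\begin{enumerate}[-]
\item We have not computed $a_0$, and we do not know whether the term $\sqrt{\log a}$ in Theorem~\ref{th:main} is needed.
\item We do not know the value of $p^*$. In view of the 20/60/20 pattern, the natural question is whether $p^*<0.6$. By Theorem~\ref{th:central}, only asymmetric laws of finite variation have to be examined.
\end{enumerate}

\appendix
\section{A compound Poisson law that is normal between its quartiles}\label{A:quartiles}

We check the assumptions of Lemma~\ref{lm:construction} for $a=-A$ and $L=2A$, where $A:=\Phi^{-1}(3/4)=0.67448\ldots$\,. Here $p=1/4$ and $g(y)=4\phi(A)e^{Ay-y^2/2}$.

First, we show that $\nu_0\geq0$. For $0<y\le L$, put $c:=4\phi(A)y\le1.715$ and $s:=y^2/2\le0.91$. Let $D$ be uniform on the simplex $\{d\in[0,1]^k:\sum_id_i=1\}$. Then
\[
\frac{g^{*k}(y)}{k}=\frac{e^{Ay}}{y}\,\tau_k,\qquad\tau_k:=\frac{c^k}{k!}\,\bE\big[e^{-s|D|^2}\big].
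\]
Since $|D|^2\geq1/k$ and $\bE|D|^2=2/(k+1)$, Jensen's inequality gives
\[
\frac{c^k}{k!}\,e^{-2s/(k+1)}\le\tau_k\le\frac{c^k}{k!}\,e^{-s/k}.
\]
Hence $\tau_{k+1}/\tau_k\le\frac{c}{k+1}e^{s/(k+1)}\le0.54$ for $k\geq3$, and
\[
\sum_{k\geq1}(-1)^{k+1}\tau_k\geq\tau_1-\tau_2+0.46\,\tau_3\geq ce^{-s/2}\Big(e^{-s/2}-\frac c2+\frac{0.46\,c^2}{6}\Big).
\]
On our range, the last bracket is decreasing in both $c$ and $s$. At $(c,s)=(1.715,0.91)$ it exceeds $0.6344-0.8575+0.2254>0$.

Second, we bound the mass. Let $m_k:=\int_0^Lg^{*k}$. The terms of \eqref{eq:log} decrease in absolute value from $k=3$ on, so
\[
\int_0^L\nu_0\le m_1-\frac{m_2}2+\frac{m_3}3-\frac{m_4}4+\frac{m_5}5.
\]
We have $m_k=2^k\,\bP[U_1+\dots+U_k\le1]$, where the $U_i$ are i.i.d.\ on $[0,1]$ with density proportional to $g(Lu)$. This density is symmetric about $1/2$, so $m_1=m_2=2$. It is also unimodal, so $U_i$ is more peaked about $1/2$ than a uniform variable. By \cite{Bir1948}, the peakedness order is preserved under sums of independent symmetric unimodal variables. Thus $m_k\le2^k/k!$ for $k\geq2$.

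Finally, $m_4$ is the integral of $\prod_{i\le4}4\phi(y_i-A)$ over the simplex $\{y_i\geq0,\ \sum_iy_i\le L\}$. This simplex has volume $L^4/24$, and the average of $(y_i-A)^2$ over it is $7L^2/60$. By Jensen's inequality,
\[
m_4\geq\tfrac1{24}\big(4\phi(0)L\big)^4e^{-7L^2/30}>0.58.
\]
Altogether,
\[
\int_0^L\nu_0\le1+\tfrac49-0.145+\tfrac4{75}<1.36<\log4.
\]

\end{document}
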